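# Deciding When Finitely Many Examples Prove Unrealizability of Comparison-Bounded SyGuS Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to prove that a syntax-guided-synthesis (SyGuS) problem is unrealizable is to exhibit finitely many examples on which no term of the grammar is correct. Such a set need not exist, and we ask whether its existence can be decided. We show that it can for linear integer arithmetic (LIA) grammars, and for grammars with conditionals (CLIA) whose terms contain a bounded number of comparisons. The specification may be any Presburger formula, with any number of invocations. Unrealizability itself is undecidable for this class. When no set of examples suffices, our procedure returns a checkable certificate with real algebraic entries.

For LIA grammars and quantifier-free single-invocation specifications, the question is $\Pi_2^p$-complete, yet the least number of examples is not computable, even when it is known to be one or two. Without the bound on comparisons, the question is undecidable, already for one-variable CLIA grammars and the specification $f(x)=1$.

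## 1 Introduction

A SyGuS problem asks for a term that belongs to a given grammar and satisfies a given specification on all inputs [1]. If there is no such term, the problem is *unrealizable*. Hu et al. [7, 8] prove unrealizability by finding a finite set $E$ of examples on which no term is correct. We say that such a set *refutes* the problem. The main theorem of [8] is that, for LIA and CLIA grammars, one can decide whether a given $E$ refutes.

That theorem leaves the choice of $E$ to a counterexample-guided loop, and both papers observe that some unrealizable problems have no refuting set. A loop that keeps running may therefore need more time, or it may be searching for a proof that does not exist. The size of $E$ also matters: the exact procedure of [8] solved only benchmarks that needed at most four examples.

This paper studies the least size $\rho(sy)$ of a refuting set for a problem $sy$, with $\rho(sy)=\infty$ if there is none. *Can one decide whether $\rho$ is finite, and can one compute it?*

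Finiteness has the form "there is an $E$ on which all terms fail." The coefficients of the term multiply the entries of $E$, so this is a quantified statement of nonlinear integer arithmetic. It is clearly semi-decidable. Our main idea is that its negation also has finite certificates. If no set refutes, then terms that pass more and more examples converge to a *limit solution*, whose coefficients may be infinite. A limit solution is described by finitely many real numbers. Using the geometry of polyhedra without integer points, we show that these numbers can be taken to be algebraic, so that they can be enumerated and checked.

We make three contributions.

**(1)** We show that finiteness of $\rho$ is decidable for all Presburger specifications and all CLIA grammars with a bounded number of comparisons per term, including all LIA grammars. Realizability is undecidable for this class (§4 and §5).

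**(2)** For LIA grammars and quantifier-free single-invocation specifications, we show that finiteness of $\rho$ is $\Pi_2^p$-complete, and that examples of polynomial bit length suffice whenever any finite set does. We also show that $\rho$ is not computable in this setting, even for one fixed grammar (§6).

**(3)** We show that the bound on comparisons cannot be dropped, nor replaced by a bound on conditionals. For general CLIA grammars, the finite values of $\rho$ have no computable upper bound (§7).

We give no complexity bound for the general procedure in (1), and we have not implemented it. Earlier work is reviewed in §8.

## 2 Illustrative Examples

*An infinite constant.* The following example is from [8]. The grammar generates all positive constants, and the specification is $f(x)>x$. No constant is correct everywhere, but every finite set of examples is passed by a large one. The "constant $+\infty$" is correct on every input, and it explains why no finite set refutes.

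*An irrational direction.* Let the grammar generate all linear forms $f(z_1,z_2)=a_1z_1+a_2z_2$ with integer coefficients, and consider
$$f(1,0)>0\ \wedge\ \big(f(x_1,x_2)>0\iff f(2x_2,x_1)>0\big).\tag{1}$$
The forms with coefficient vectors $(a_1,a_2)$ and $(a_2,2a_1)$ must be positive on the same integer points. They are therefore positive multiples of each other, which gives $a_2=\sqrt2\,a_1$. The problem is unrealizable.

Any finite set of examples, however, is passed when $a_1>0$ and $a_2/a_1$ is close enough to $\sqrt2$. The limit solution is an infinite vector in the direction $(1,\sqrt2)$. No other direction works, so our certificates need irrational numbers.

If we add the conjunct $f(3,-2)<0$, which says $a_2/a_1>3/2$, this limit solution disappears. Our results then guarantee a refuting set. Indeed, the single example $(-3,2)$ forces $a_2/a_1<4/3$.

*One example can test a product.* Let $p,q$ be positive inputs, and let the grammar generate $0,p,2p,\dots$. No term satisfies $q<f<q+p$ exactly when $p$ divides $q$. Thus the inputs that refute on their own need not form a Presburger set. In §6.2 we combine three tests of this kind to express $q=p(p+1)$.

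## 3 Background

### 3.1 Grammars and Specifications

As in [8], CLIA terms over the variables $z_1,\dots,z_n$ are given by
$$T::=c\mid z_i\mid T+T\mid T-T\mid \mathrm{ite}(B,T,T),\qquad B::=T<T\mid B\wedge B\mid\neg B,$$
with $c\in\mathbb Z$. A *CLIA grammar* $G$ is a regular tree grammar whose language $L(G)$ consists of integer-valued CLIA terms. An *LIA grammar* uses only constants, variables, $+$ and $-$. A positive integer multiple of a term abbreviates a repeated sum.

**Definition 3.1.** A *comparison* is an occurrence of $<$. A CLIA grammar is *comparison-bounded* if the number of comparisons in its terms is bounded.

By Parikh's theorem, the vectors of symbol counts of a regular tree language form an effectively Presburger-definable set. Hence one can decide whether $G$ is comparison-bounded, and compute the bound. The sizes and coefficients of the terms may still be unbounded.

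**Definition 3.2.** A *specification* consists of a Presburger formula $\psi(x,y_1,\dots,y_r)$ and integer affine maps $t_1,\dots,t_r:\mathbb Z^m\to\mathbb Z^n$. A term denoting the function $f$ is *correct on the example* $x\in\mathbb Z^m$ if
$$\psi\big(x,f(t_1(x)),\dots,f(t_r(x))\big)$$
holds. The specification is *single-invocation* if $r=1$ and $t_1$ is the identity.

A problem $sy=(\psi,G)$ is *realizable* if some term of $L(G)$ is correct on all examples. A set $E\subseteq\mathbb Z^m$ *refutes* $sy$ if no term is correct on all of $E$. We write $\rho(sy)$ for the least size of a finite refuting set, or $\infty$ if there is none.

The setting of [8] is the single-invocation case.

### 3.2 Arithmetic

We use effective quantifier elimination for Presburger arithmetic and for the ordered field of reals. By a *semialgebraic* set we always mean one defined by polynomials with rational coefficients. We use the undecidability of Hilbert's tenth problem in the following form.

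**Lemma 3.3.** Call a system $\Lambda(p,q)$ of integer linear equations in $p,q\in\mathbb Z^{k_0}$ *solvable* if it has a positive solution with $q_i=p_i(p_i+1)$ for all $i$. For some fixed $k_0$, solvability is undecidable.

*Proof.* There is a fixed polynomial equation with one parameter whose solvability in positive integers is undecidable [14]. Write it without subtraction, and name each subexpression by an unknown. Eliminate products using $2vw=\pi(v+w)-\pi(v)-\pi(w)$, where $\pi(v)=v(v+1)$. One more linear equation fixes the parameter. ∎

## 4 Characterizing Refutability using Limit Solutions

In this section, we characterize the comparison-bounded problems with $\rho=\infty$. We first replace the grammar by finitely many systems of bilinear inequalities. We then describe the limits of their partial solutions.

### 4.1 From Grammars to Bilinear Systems

**Lemma 4.1.** From a comparison-bounded grammar $G$, one can compute finitely many *templates* $(A,\Theta)$, with $A\subseteq(\mathbb Z^{n+1})^s$ and $\Theta:\mathbb Z^s\to\mathbb Z$ Presburger-definable, such that the functions denoted by $L(G)$ are exactly the functions
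$$z\mapsto\Theta\big(a_1\cdot(1,z),\dots,a_s\cdot(1,z)\big),\qquad (a_1,\dots,a_s)\in A.$$

*Proof.* Let $c$ bound the number of comparisons. Each conditional has a comparison of its own in its guard, so a term has at most $c$ conditionals. Number the comparisons and the conditionals.

Call the root, the branches of conditionals and the arguments of comparisons *slots*. Each integer-valued node belongs to the nearest slot at or above it. It has a sign, determined by the subtractions on the path from that slot. The value of a slot is the signed sum of its leaves, which is an affine function of $z$, plus the signed sum of its conditionals.

The *shape* of a numbered term records the numbers in use and, for each conditional, its slot, its sign, and its guard as a Boolean function of the comparisons. There are finitely many shapes. The value of a term is a Presburger-definable function $\Theta$ of the signed leaf sums, and $\Theta$ depends only on the shape.

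Annotate the nodes with their numbers, slots and signs. A finite tree automaton can check these annotations and the shape. By Parikh's theorem, the counts of annotated leaves in the terms of $L(G)$ of a given shape form an effectively Presburger set. The coefficients of the signed leaf sums are linear in these counts. This gives $A$. ∎

**Definition 4.2.** A *bilinear system* $\Phi(a,x)$, for $a\in\mathbb Z^d$ and $x\in\mathbb Z^m$, is a Boolean combination of atoms
$$a\cdot L(x)+\ell(x)>0,\tag{2}$$
where $L:\mathbb Z^m\to\mathbb Z^d$ and $\ell:\mathbb Z^m\to\mathbb Z$ are integer affine maps. It is *finitely satisfiable* if, for every finite $E$, some $a\in\mathbb Z^d$ satisfies $\Phi(a,x)$ for all $x\in E$.

**Lemma 4.3.** From a problem $sy$ with a comparison-bounded grammar, one can compute finitely many bilinear systems such that $\rho(sy)=\infty$ if and only if one of them is finitely satisfiable.

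*Proof.* Fix a template. The statement "$a\in A$, and the function given by $a$ is correct on $x$" is a Presburger formula in $a$, $x$ and the numbers $a_j\cdot(1,t_i(x))$. Treat these numbers as variables, eliminate quantifiers, and substitute them back. The result $\Psi(a,x)$ is a Boolean combination of atoms (2) and of congruences on expressions of the same form.

Let $M$ be a common multiple of the moduli. For $\alpha\in\{0,\dots,M-1\}^d$, put
$$\Phi_\alpha(a,x)=\bigwedge_{\xi\in\{0,\dots,M-1\}^m}\Psi(\alpha+Ma,\ \xi+Mx).$$
Every congruence now has a constant truth value, so $\Phi_\alpha$ is a bilinear system.

If some $\Phi_\alpha$ is finitely satisfiable, no finite set refutes $sy$. Conversely, suppose that $\rho(sy)=\infty$, and choose for each $j$ a term that is correct on $[-j,j]^m$. Infinitely many of these terms share a template and a residue $\alpha$. The corresponding system is finitely satisfiable. ∎

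### 4.2 Limit Solutions

The next definition adapts the classical description of orderings of $\mathbb Z^d$ by lists of real vectors [18].

**Definition 4.4.** A *limit point* is a tuple $(u_1,\dots,u_h;b)$ with $h\ge0$, $u_i\in\mathbb R^d$ and $b\in\mathbb Z^d$. For a given $x$, atom (2) is true at this limit point if the list
$$u_1\cdot L(x),\ \dots,\ u_h\cdot L(x),\ \ b\cdot L(x)+\ell(x)$$
has a nonzero entry and its first nonzero entry is positive. The limit point is a *limit solution* of $\Phi$ if it makes $\Phi$ true for every $x\in\mathbb Z^m$.

**Theorem 4.5.** A bilinear system is finitely satisfiable if and only if it has a limit solution.

*Proof.* Let $(u_1,\dots,u_h;b)$ be a limit solution, and let $E$ be finite. Only finitely many vectors $v=L(x)$ arise from the atoms and from $x\in E$. For each $i$, the conditions $\operatorname{sign}(u\cdot v)=\operatorname{sign}(u_i\cdot v)$ on $u$ form a homogeneous system of rational equations and strict inequalities. It has a real solution, and hence an integer solution $u_i'$. For a large integer $t$, the vector
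$$a=t^hu_1'+\dots+t\,u_h'+b$$
gives every atom, at every $x\in E$, the same truth value as the limit point does.

Conversely, let $a^{(j)}$ satisfy $\Phi$ on $[-j,j]^m$. We choose $u_1,u_2,\dots$ in turn, passing to subsequences. Given $u_1,\dots,u_i$, let
$$V_i=\{v\in\mathbb Q^d: u_1\cdot v=\dots=u_i\cdot v=0\},$$
and let $w_j$ be the orthogonal projection of $a^{(j)}$ onto the real span of $V_i$. There are two cases.

- *The sequence $w_j$ has a bounded subsequence.* Along it, the products of $a^{(j)}$ with an integer basis of $V_i$ are bounded integers. Pass to a subsequence on which they are constant. Let $b$ be one of the remaining $a^{(j)}$, and stop with $h=i$.
- *Otherwise $\|w_j\|\to\infty$.* Pass to a subsequence on which $w_j/\|w_j\|$ converges, and let $u_{i+1}$ be the limit. Then $V_{i+1}$ is a proper subspace of $V_i$. For $v\in V_i\setminus V_{i+1}$, the product $a^{(j)}\cdot v=w_j\cdot v$ tends to infinity with the sign of $u_{i+1}\cdot v$.

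The process stops with $h\le d$. For each $x$, every atom eventually has the same truth value at $a^{(j)}$ as at $(u_1,\dots,u_h;b)$. Since $\Phi(a^{(j)},x)$ is eventually true, this limit point is a limit solution. ∎

## 5 Deciding Refutability of Comparison-Bounded SyGuS Problems

Theorem 4.5 does not yet give an algorithm, because there are uncountably many limit points. In this section, we show that algebraic ones suffice. First, we show that the absence of integer points from an open polyhedron follows from a semialgebraic condition on its coefficients (§5.1). Second, we meet that condition with algebraic numbers, without creating new integer solutions to any equation (§5.2). The decision procedure follows (§5.3).

Call an integer polynomial $g(u,z)$ *biaffine* if it is affine in $u$ for fixed $z$, and affine in $z$ for fixed $u$.

### 5.1 Open Polyhedra Without Integer Points

An *open polyhedron* is a set defined by finitely many strict linear inequalities with real coefficients. The following lemma is a qualitative form of the flatness theorem, and its proof is standard (compare [3]). It uses Kronecker's theorem: for a subspace $W\subseteq\mathbb R^k$, the set $\mathbb Z^k+W$ is dense unless some nonzero integer vector is orthogonal to $W$.

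**Lemma 5.1.** Let $O\subseteq\mathbb R^k$, with $k\ge1$, be a nonempty open polyhedron without integer points. Then $w\cdot z$ is bounded on $O$ for some primitive $w\in\mathbb Z^k$.

*Proof.* Let $C$ be the recession cone of the closure of $O$, and let $W=C-C$. Then $O+C\subseteq O$, and $O$ lies in the sum of a bounded set and $C$.

We claim that $O+W$ has no integer point. Suppose that $o+v'-v\in\mathbb Z^k$, with $o\in O$ and $v,v'\in C$. By Dirichlet's approximation theorem, there are an integer $t\ge1$ and a vector $y\in\mathbb Z^k$ with $y-tv$ so short that $o+y-tv\in O$. The integer point
$$o+v'-v+y=(o+y-tv)+v'+(t-1)v$$
then lies in $O$, a contradiction.

Hence $\mathbb Z^k+W$ misses the open set $O$. Kronecker's theorem gives a primitive integer vector $w$ orthogonal to $W$, and $w\cdot z$ is bounded on $O$. ∎

**Lemma 5.2.** Let $O(u)\subseteq\mathbb R^k$ be defined by finitely many inequalities $g_i(u,z)>0$ with $g_i$ biaffine. If $O(u^*)$ has no integer point, then there is a semialgebraic set $S\ni u^*$ such that $O(u)$ has no integer point for any $u\in S$.

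*Proof.* We use induction on $k$. If $O(u^*)$ is empty, take $S=\{u:O(u)=\emptyset\}$. This covers $k=0$.

Otherwise, Lemma 5.1 gives a primitive $w$ and an integer $K$ such that $u^*$ lies in the semialgebraic set
$$S'=\{u: |w\cdot z|\le K\text{ for all }z\in O(u)\}.$$
For each integer $c$ with $|c|\le K$, parametrize the integer solutions of $w\cdot z=c$ by an integer affine map from $\mathbb Z^{k-1}$. Substituting this map into the $g_i$ gives a family of dimension $k-1$ that has no integer point at $u^*$. Let $S_c$ be the set given by the induction hypothesis. Then $S=S'\cap\bigcap_cS_c$ has the required property. ∎

### 5.2 Replacing Real Numbers by Algebraic Numbers

An arbitrary algebraic point of $S$ will not do. For instance, the equation $ux_1=x_2$ has nonzero integer solutions for a dense set of values of $u$. We avoid such accidental solutions by a specialization argument.

**Lemma 5.3.** Let $S\subseteq\mathbb R^\nu$ be semialgebraic, and let $u^*\in S$. There is a point $u\in S$ with algebraic coordinates such that every rational affine function that vanishes at $u$ also vanishes at $u^*$.

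*Proof.* If $u^*$ is algebraic, take $u=u^*$. Otherwise, let $t\in\mathbb R^e$ be a transcendence basis of $\mathbb Q(u^*)$. Each $u_i^*$ is a simple root of $P_i(t,\cdot)$ for some rational polynomial $P_i$.

By the implicit function theorem, there are a rational open box $B\ni t$ and rational open intervals $J_i\ni u_i^*$ such that, for $\tau\in B$, the polynomial $P_i(\tau,\cdot)$ has exactly one root $\gamma_i(\tau)$ in $J_i$, and $\gamma_i$ is analytic. The map $\gamma:B\to\mathbb R^\nu$ is semialgebraic, sends $t$ to $u^*$, and sends algebraic points to algebraic points.

No nonzero rational polynomial vanishes at $t$. The semialgebraic set $\gamma^{-1}(S)$ therefore contains a neighborhood of $t$. Shrink $B$ so that $\gamma(B)\subseteq S$.

By quantifier elimination, the set
$$Z=\{(\tau,c)\in B\times\mathbb R^{\nu+1}: c\cdot(1,\gamma(\tau))=0\}$$
is defined by sign conditions on finitely many rational polynomials $Q_j(\tau,c)$. Let $D\ge2$ exceed their degrees. Put $\theta=2^{1/D^e}$, and choose $r\in\mathbb Q^e$ so that
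$$\tau_0=r+(\theta,\theta^{D},\dots,\theta^{D^{e-1}})\in B.$$
No nonzero rational polynomial of degree less than $D$ vanishes at $\tau_0$. Indeed, after translation by $r$, its monomials evaluate to distinct powers $\theta^i$ with $i<D^e$, and these powers are linearly independent over $\mathbb Q$.

Let $u=\gamma(\tau_0)$, an algebraic point of $S$. Suppose that $c\cdot(1,u)=0$ with $c$ rational. Each $Q_j(\cdot,c)$ is either the zero polynomial or nonzero at $\tau_0$, so its sign is constant near $\tau_0$. Thus $(\tau,c)\in Z$ for all $\tau$ near $\tau_0$. The analytic function $c\cdot(1,\gamma(\tau))$ therefore vanishes on all of $B$. Taking $\tau=t$ gives $c\cdot(1,u^*)=0$. ∎

**Theorem 5.4.** Let $\varphi(u,x)$ be a Boolean combination of biaffine inequalities. Call $u\in\mathbb R^\nu$ a *witness* if $\varphi(u,x)$ holds for all $x\in\mathbb Z^m$.

1. If there is a witness, then there is one with algebraic coordinates.
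2. It is decidable whether a given algebraic point is a witness.

*Proof.* Write $\neg\varphi$ as a finite disjunction of conjunctions $\kappa$ of biaffine equations and strict inequalities. Let $X_\kappa(u)$ be the set of $x\in\mathbb Z^m$ that satisfy the equations of $\kappa$. It is either empty or a coset $x_0+H\mathbb Z^k$, with $H$ an integer matrix.

(1) Let $u^*$ be a witness. For each $\kappa$ with $X_\kappa(u^*)=x_0+H\mathbb Z^k$ nonempty, substitute $x=x_0+Hz$ into the strict inequalities of $\kappa$. This defines a family $O_\kappa(u)$ of open polyhedra, and $O_\kappa(u^*)$ has no integer point. Let $S$ be the intersection of the sets that Lemma 5.2 gives for these families. Let $u\in S$ be given by Lemma 5.3.

For a fixed integer vector $x$, each equation of $\kappa$ is a rational affine equation in $u$. Hence $X_\kappa(u)\subseteq X_\kappa(u^*)$ for every $\kappa$. An integer $x$ satisfying $\kappa$ at $u$ would thus have the form $x_0+Hz$, with $z$ an integer point of $O_\kappa(u)$. There is no such point, because $u\in S$. So $u$ is a witness.

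(2) This part is essentially known [10], and we give a direct argument. Expand the equations of $\kappa$ in a rational basis of $\mathbb Q(u)$, and compute $X_\kappa(u)$ by solving the resulting system over $\mathbb Z$. It remains to decide whether an open polyhedron $O\subseteq\mathbb R^k$ with algebraic coefficients has an integer point.

This is immediate if $k=0$ or $O$ is empty. Otherwise, search in parallel for an integer point of $O$, and for a primitive $w$ and an integer $K$ with $|w\cdot z|\le K$ on $O$. By Lemma 5.1, one search succeeds. If the second does, recurse on the $2K+1$ slices $w\cdot z=c$. ∎

### 5.3 Checking Refutability

Call a limit point *algebraic* if all its entries are algebraic. Such points can be enumerated effectively.

> **Algorithm 1.** *Input:* a problem $sy$ with a comparison-bounded grammar.
>
> Compute the systems of Lemma 4.3. Enumerate all pairs consisting of one of these systems and an algebraic limit point of matching dimension. For $j=1,2,\dots$:
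>
> 1. If the integer box $[-j,j]^m$ refutes $sy$, return the box.
> 2. If the limit point of the $j$-th pair is a limit solution of its system, return "$\rho=\infty$" and the pair.

**Theorem 5.5.** Given a comparison-bounded CLIA grammar and a Presburger specification, it is decidable whether $\rho<\infty$. Algorithm 1 returns a finite refuting set if there is one, and an algebraic limit solution otherwise.

*Proof.* By Lemma 4.1, the test in step 1 is a Presburger sentence. For fixed $h$ and $b$, the truth of $\Phi$ at $(u_1,\dots,u_h;b)$ is a Boolean combination of inequalities that are biaffine in $(u_1,\dots,u_h)$ and $x$. Step 2 is therefore effective by Theorem 5.4(2). Its answer is correct by Theorem 4.5 and Lemma 4.3.

If $\rho<\infty$, step 1 eventually succeeds. If $\rho=\infty$, one of the systems has a limit solution, again by Lemma 4.3 and Theorem 4.5. By Theorem 5.4(1), it has an algebraic limit solution with the same $h$ and $b$. So step 2 eventually succeeds. ∎

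The answer "$\rho=\infty$" does not say whether the problem is realizable. No algorithm can supply that information.

**Proposition 5.6.** Realizability is undecidable for LIA grammars with two invocations. It is also undecidable for single-invocation specifications and grammars with one comparison per term.

*Proof.* Take $\Lambda$ as in Lemma 3.3. Let the grammar generate all integer linear forms $f$ on $\mathbb Z^{2k_0}$. Write $p_i=f(e_i)$ and $q_i=f(e_i')$, where $e_i,e_i'$ are the unit vectors.

The examples are pairs $(z,z')$, and the invocations are $f(z)$ and $f(z')$. Each positivity condition, and each equation of $\Lambda$, constrains $f(z)$ at one fixed $z$. The equation $q_i=p_i(p_i+1)$ is expressed by
$$z=e_i\ \wedge\ z'=e_i'-(f(z)+1)e_i\ \Longrightarrow\ f(z')=0.\tag{3}$$
The resulting problem is realizable exactly when $\Lambda$ is solvable.

For the second claim, use inputs $(z,z',w)$ and the terms $2f(z)+\mathrm{ite}(f'(z')<w,1,0)$, where $f,f'$ are arbitrary integer linear forms. The output determines both $f(z)$ and the truth value $\beta$ of $f'(z')<w$. Require $\beta\Leftrightarrow f(z)<w$ whenever $z=z'$, which forces $f'=f$. Then replace the conclusion of (3) by $\beta\Leftrightarrow 0<w$. ∎

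## 6 Refuting Single-Invocation LIA SyGuS Problems

In this section, grammars are LIA and specifications are single-invocation. A specification is a Boolean combination of linear inequalities and congruences, with numbers in binary. We first determine the complexity of finiteness of $\rho$. We then show that its value cannot be computed.

### 6.1 Small Examples Suffice

Call an integer or an integer vector *small* if its bit length is bounded by a polynomial in the size of the problem. We use three standard facts.

- The symbol counts of a context-free language are defined by an existential Presburger formula that is computable in polynomial time [22].
- The integer solutions of a quantifier-free Presburger formula of polynomial size form a finite union of linear sets $\beta+\mathbb N\pi_1+\dots+\mathbb N\pi_j$ with small bases $\beta$ and small periods $\pi_i$ [20, Ch. 16–17]. We call the bases and periods *generators*.
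- A cone generated by small vectors is defined by inequalities with small coefficients [20, Ch. 10].

**Theorem 6.1.** For LIA grammars and quantifier-free single-invocation specifications, deciding whether $\rho<\infty$ is $\Pi_2^p$-complete. If $\rho<\infty$, then some refuting set consists of examples of polynomial bit length.

*Proof.* *Step 1: splitting into cases.* Push subtractions to the leaves, as in [8, §5.2]. The coefficient vectors of the terms then have an existential Presburger definition of polynomial size. Include its quantified variables in the vector $a$. Split into cases by fixing the truth values of its inequalities, and the residue of $a$ modulo the product of the moduli in $\psi$.

Each case has polynomial size. After substituting for $a$ as in Lemma 4.3, it has the form
$$Da\ge e\ \wedge\ \chi\big(x,\ a\cdot L(x)+\ell(x)\big),$$
where $y$ occurs in $\chi(x,y)$ only in inequalities. As before, $\rho=\infty$ exactly when some case is finitely satisfiable. The remaining congruences involve only $x$ and do not affect the proof of Theorem 4.5.

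We show that each case either has a limit solution with small integer entries, or is unsatisfiable on the small examples.

*Step 2: choosing the infinite directions.* Let $X^-$ be the set of $x$ for which $\chi(x,y)$ is false as $y\to-\infty$, and define $X^+$ likewise for $y\to+\infty$. Both have quantifier-free definitions of polynomial size. Put
$$T=\{\text{rows of }D\}\ \cup\ L(X^-)\ \cup\ -L(X^+).$$
Represent $T$ by the rows of $D$, taken as singletons, and the images of the linear sets of $X^-$ and $X^+$. All generators are small.

Start with $T'=T$. While the cone spanned by the generators of $T'$ is not a linear space, choose a small vector $u$ that is nonnegative on this cone and not identically zero on it. Replace $T'$ by $T'\cap u^\perp$. This only discards some linear sets and some periods, and it lowers the dimension of the cone.

At the end, the cone is a linear space $V$, possibly $\{0\}$. List the chosen vectors in order, followed by a small basis of $V^\perp$, as $u_1,\dots,u_h$. Their common kernel is $V$. For every $v\in T\setminus V$, the first nonzero product $u_i\cdot v$ is positive.

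Call $b\in\mathbb Z^d$ *good* if it satisfies the inequalities of $Da\ge e$ whose rows lie in $V$, and satisfies $\chi$ at all $x$ with $L(x)\in V$. If $b$ is good, then $(u_1,\dots,u_h;b)$ is a limit solution. Indeed, the other rows evaluate to $+\infty$. If $L(x)\notin V$, then $y$ evaluates to $+\infty$ or $-\infty$. By the sign property of $T\setminus V$, the first alternative implies $x\notin X^+$ and the second implies $x\notin X^-$. In either case $\chi$ holds.

*Step 3: bounding the finite part.* If $x\in X^-$ and $\chi(x,y)$ holds, then $y\ge-B(1+\|x\|)$ for a small $B$, since $\chi(x,\cdot)$ is constant below that value. The symmetric statement holds for $X^+$.

For an integer $K\ge1$, let $E_K$ consist of the examples $x_0$ and $x_0+Kx_1$, where $x_0$ is the base and $x_1$ is a period of one of the linear sets of $X^\pm$. Suppose that $a$ satisfies the case on $E_K\cup\{0\}$. There is a small $B'>0$, independent of $K$, such that
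$$a\cdot\beta\ge-B',\qquad a\cdot(\beta+K\pi)\ge-B'K$$
for each base $\beta$ of the final set $T'$ and each of its periods $\pi$.

Let $\mu$ be the maximum of $|a\cdot g|$ over the generators $g$ of $T'$, or $0$ if there are none. Every generator then satisfies $a\cdot g\ge-B'-\mu/K$. Because the generators span $V$ as a cone, each $-g$ is a nonnegative combination of them. By Carathéodory's theorem and Cramer's rule, the total weight can be bounded by a small integer $\Gamma\ge1$. Therefore
$$\mu\le\Gamma(B'+\mu/K).$$
Choosing $K=2\Gamma$ gives $\mu\le2\Gamma B'$.

It follows that some small $b\in\mathbb Z^d$ has the same products as $a$ with all vectors of $V$. If $b$ is good, we have a small limit solution. Otherwise, $b$ violates $\chi$ at some $x$ with $L(x)\in V$. This is a quantifier-free condition on $x$ of polynomial size, so $x$ can be taken small. Then $a$ fails at $x$ too. This proves the claim of Step 1.

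*Step 4: complexity.* All the bounds are uniform over the cases, which proves the statement about examples. To verify $\rho=\infty$, guess a case and a small integer limit point. Checking that it is a limit solution is a universal Presburger sentence, and so lies in coNP. Hence $\rho<\infty$ is in $\Pi_2^p$.

For hardness, take a Boolean sentence $\exists v\in\{0,1\}^j\,\forall w\,\theta(v,w)$. Let the grammar generate the nonnegative constants. Let the specification on inputs $(v,w)$ and output $y$ be
$$y<2^j\ \wedge\ \Big(v,w\text{ are bit vectors}\ \wedge\ y=\sum_{i<j}2^iv_i\ \Longrightarrow\ \theta(v,w)\Big).$$
Any example leaves only finitely many candidate functions. So $\rho=\infty$ exactly when the problem is realizable, that is, when the sentence is true. ∎

Theorem 6.1 bounds the finite values of $\rho$ exponentially. Exponential values occur: with the same grammar of constants, the specification $y<2^j\wedge y\ne x$ has $\rho=2^j$.

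### 6.2 The Least Number of Examples

**Theorem 6.2.** There is a fixed LIA grammar for which it is undecidable whether a quantifier-free single-invocation specification has $\rho=1$, even under the promise that $\rho\in\{1,2\}$.

*Proof.* Take $k_0$ and $\Lambda$ as in Lemma 3.3. The inputs are $(s,p,q)\in\mathbb Z^{1+2k_0}$. For each $i\le k_0$, define three tests, each with a set of summands and a *defect* condition on an integer $z$.

| Test | Summands | Defect |
|---|---|---|
| first | $p_i$ | $q_i<z<q_i+p_i$ |
| second | $p_i+1$ | $q_i<z<q_i+p_i+1$ |
| third | $p_i+1,\ p_i+2$ | $z=q_i-1$ |

Number the tests $0,\dots,R-1$, where $R=3k_0$. The grammar is
$$\mathit{Start}::=X_0\mid\dots\mid X_{R-1},\qquad X_j::=j\mid X_j+R\cdot g\quad(g\text{ a summand of test }j).$$
The outputs of $X_j$ are the numbers $y=Rz+j$, where $z$ is a nonnegative integer combination of the summands of test $j$. Thus $y$ determines both $j$ and $z$.

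The specification imposes the following requirements, and no others.

- If $s=0$, and $(p,q)$ is positive and satisfies the linear equations $\Lambda$, then $z$ must be a defect for test $j$.
- If $s=1$, then $j=0$.
- If $s=2$, then $j=1$.

These requirements are quantifier-free in the inputs and $y$. An example with $s=1$ and an example with $s=2$ together refute, so $\rho\in\{1,2\}$. A single example refutes exactly when it falls under the first requirement and no test can produce a defect.

The first test has no defect exactly when $p_i\mid q_i$, and the second exactly when $p_i+1\mid q_i$. Together they say that $q_i$ is a positive multiple of $p_i(p_i+1)$. By Sylvester's formula, the largest integer that is not a nonnegative combination of $p_i+1$ and $p_i+2$ is
$$(p_i+1)(p_i+2)-(2p_i+3)=p_i(p_i+1)-1.$$
Among the positive multiples of $p_i(p_i+1)$, the third test therefore has no defect exactly when $q_i=p_i(p_i+1)$. Hence $\rho=1$ if and only if $\Lambda$ is solvable. ∎

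Each of these problems is refuted by two examples with entries in $\{0,1,2\}$. When one example suffices, however, its magnitude has no computable bound, since such a bound would decide solvability.

## 7 Refuting CLIA SyGuS Problems Without a Bound on Comparisons

In this section, we show that Theorem 5.5 fails under each of two natural ways of accumulating comparisons: inside a single guard (§7.1), and in a sum of conditionals (§7.2). All specifications are single-invocation.

### 7.1 One Conditional with an Unbounded Guard

**Theorem 7.1.** There is a fixed CLIA grammar, with exactly one conditional in each term, for which finiteness of $\rho$ is undecidable.

*Proof.* Take $\Lambda$ as in Lemma 3.3, and use inputs $(s,p,q,g,h)\in\mathbb Z^{1+4k_0}$. The grammar generates the terms $\mathrm{ite}(B,1,0)$, where $B$ is any Boolean combination of comparisons
$$\lambda<p_i,\qquad\lambda<q_i,\qquad\lambda g_i<\mu h_i\qquad(\lambda,\mu\in\mathbb N).$$

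Consider inputs in which $(p,q)$ is positive and satisfies the linear equations $\Lambda$. Such an input has *type 0* if $s=0$ and $(g_i,h_i)=(p_i,1)$ for all $i$. It has *type 1* if $s=1$ and $(g_i,h_i)=(q_i,p_i+1)$ for all $i$. The specification requires output $s$ on these inputs, and nothing elsewhere.

Two typed inputs agree on all comparisons exactly when they have the same $p$, the same $q$, and the same ratios $g_i/h_i$. For inputs of different types, this means that $q_i=p_i(p_i+1)$ for all $i$. So if $\Lambda$ is solvable, two examples refute. Otherwise, any two inputs of different types are separated by a comparison, and a Boolean combination of comparisons is correct on any given finite set. ∎

### 7.2 Sums of Conditionals in One Variable

**Theorem 7.2.** For one-variable CLIA grammars and the specification $f(x)=1$, finiteness of $\rho$ is undecidable, even for problems known to be unrealizable. The finite values of $\rho$ are not bounded by any computable function of the grammar.

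*Proof.* For $v,w\ge1$, let $H_v$ be the indicator function of $x<v$, and let $I_{v,w}$ be that of $-w<x<v$. A *rule* is a tuple $(\alpha,\beta,\alpha',\beta')$ of positive integers. Its *edges* are the pairs $(\alpha+\beta\lambda,\ \alpha'+\beta'\lambda)$ with $\lambda\in\mathbb N$. With $K::=0\mid K+\beta\beta'$, the production
$$J::=\mathrm{ite}\Big(\mathrm{ite}\big(x<0,\ \beta(-x-\alpha'),\ \beta'(x-\alpha)\big)<K,\ 1,\ 0\Big)$$
generates exactly the functions $I_{v,w}$ for the edges $(v,w)$ of the rule.

Take a deterministic two-counter machine with states $0,\dots,\sigma-1$. Following Minsky and Conway [15, 5], encode counter values $i,j$ by $z=2^i3^j$. Give the configuration with state $q$ the even code $2(\sigma z+q)$. Increments multiply $z$ by 2 or 3, decrements divide it, and zero tests inspect its residue. So finitely many rules, all between even numbers, send each configuration code to exactly the code of its successor, if there is one. Add the rule $(1,2,3,2)$, whose edges are $(w,w+2)$ for odd $w$.

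Let $v_0$ be the initial code, and let $C$ be the set of codes visited by the machine. No edge leaves $C$. The grammar is
$$\mathit{Start}::=H_{v_0}\mid \mathit{Start}+J_{=}\mid \mathit{Start}-J_r\qquad(r\text{ one of these rules}).$$
Here $J_r$ is the nonterminal above for the rule $r$, and $J_=$ is the one for $(1,1,1,1)$, which generates all $I_{w,w}$. Every term vanishes for large $x$, so the problem is unrealizable. We claim that
$$|C|\le\rho\le4|C|.\tag{4}$$

For the lower bound, note that $I_{w,w}-I_{v,w}=H_w-H_v$. This difference can be added to a term for every edge $(v,w)$. So for all $v\in C$ and $t\in\mathbb N$, the grammar generates the function
$$H_v+H_{v+1+2t}-H_{v+1},$$
which differs from $H_{v+1+2t}$ only at $x=v$. If a finite set $E$ omits $v$, this function is correct on $E$ for large $t$. Every finite refuting set therefore contains $C$.

For the upper bound, assume that $C$ is finite, and put
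$$\Delta(f)=\sum_{t\in C}\big(f(t-1)-f(t)+f(-t)-f(-t+1)\big).$$
Then $\Delta(H_{v_0})=1$ and $\Delta(I_{v,w})=[v\in C]-[w\in C]$. Since no edge leaves $C$, every term has $\Delta\ge1$. A function that equals 1 at the at most $4|C|$ points in the sum has $\Delta=0$. These points therefore refute, which proves (4).

If finiteness of $\rho$ were decidable, so would halting be: when $C$ is finite, run the machine until it halts or repeats a configuration. A computable bound on the finite values of $\rho$ would bound the running time of every halting machine. Both are impossible [15]. ∎

## 8 Related Work

*Unrealizability from examples.* Hu et al. [7] introduced the example-based approach studied here and noted its incompleteness. The closest work is [8], which decides whether a given set of examples refutes a single-invocation LIA or CLIA problem. Our Lemma 4.1 uses Parikh's theorem in the same spirit, but applies it to coefficients instead of outputs. Unrealizability logic and its automation [12, 16] can prove some problems unrealizable that need infinitely many examples. They do not decide which problems those are. We know of no earlier procedure that decides the existence of a finite refuting set for arbitrary LIA grammars.

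*Decidability and example complexity.* Caulfield et al. [4] prove SyGuS undecidable for uninterpreted functions and other theories, and Kim [11] places general program synthesis in the arithmetical hierarchy. Shoham [21] proves that inferring linear integer invariants is undecidable. These results concern the existence of a solution, as does Proposition 5.6, which is a routine reduction included for contrast. Jha and Seshia [9] and Padhi et al. [17] study the examples that a learner needs in order to find a solution. The quantity $\rho$ instead counts the examples needed to exclude all terms.

*Integer points and real coefficients.* Limit points follow Robbiano's description of term orders [18]. The slicing in Lemma 5.2 is the recursion behind Lenstra's algorithm [13]. Khachiyan and Porkolab [10] decide integer feasibility for polyhedra with given algebraic coefficients. Hieronymi, Nguyen and Pak [6] show that quantifier alternation with such coefficients can be undecidable. Averkov and Schymura [2] study a problem in which the real coefficients are unknown, namely cutting out a given set of lattice points with few inequalities, and decide special cases of it. Theorem 5.4 gives only a semi-decision procedure for unknown coefficients. It yields a decision procedure here because Theorem 4.5 makes the complementary property semi-decidable too.

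*Defining multiplication.* Obtaining $p(p+1)$ as the least common multiple of $p$ and $p+1$ goes back to Julia Robinson [19]. In Theorem 6.2, minimality is enforced by a gap of a numerical semigroup, which is a condition that one example can test.
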